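# A Critical Evolution Time for Learning Random Sparse Hamiltonians at Constant Noise per Qubit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust protocols for learning sparse Hamiltonians with high-weight terms use short evolutions and tolerate a bounded amount of noise on the whole register. We determine what happens when the noise is instead constant *per qubit*. The Hamiltonian has $s=\mathrm{poly}(n)$ uniformly random Pauli terms with random signs and comparable magnitudes whose squares sum to one. The evolution is ideal, but known independent Pauli noise acts on each qubit just before and just after it.

For $s\ge n^3$ and nonzero noise below the hashing bound, we prove that there is a sharp critical evolution time
$$t_*=\frac{\kappa n}{2\log_2(s/n)},$$
where $\kappa$ is the entropy of a qubit's first error given the product of its two errors. If every evolution is shorter than $(1-\eta)t_*$, learning even one sign takes $2^{\Omega(n/\log n)}$ queries, with any ancillas and any control. If time $(1+\eta)t_*$ is allowed, polynomially many queries learn the whole Hamiltonian to inverse-polynomial accuracy. This protocol uses noiseless ancillas and collective measurements, and we do not show that it is computationally efficient. For every polynomial $s$, evolutions shorter than $n^{1/3}$ need $2^{\Omega(n)}$ queries.

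## 1 Introduction

Hamiltonian learning is used to characterize devices whose operations are themselves imperfect. It is therefore important to know how much noise a learning method can tolerate.

Yu, Sun, Han and Yuan [1] consider a Hamiltonian whose Pauli support is sparse, unknown and uniformly random. Their protocol uses short evolutions and has two stages: the first finds the support and the magnitudes, and the second finds the signs. They allow state preparation and measurement (SPAM) errors, and a Pauli channel $\Lambda$ on each layer of gates with $\|\Lambda-\mathcal I\|\le1/3$. This condition concerns the whole register. For independent depolarizing noise it means an error rate $O(1/n)$ per qubit. We ask whether the rate can be raised to a constant.

Later work improved the cost of learning without a known structure [2, 3] and examined several kinds of noise. Zhou and Gong [4] allow constant depolarizing SPAM noise on each qubit. Their overhead is exponential in the weight of the terms, so their efficiency guarantee is for local Hamiltonians. Romanov et al. [5] allow depolarizing noise between evolution and control, at a rate that must decrease with $n$. Xu et al. [6] and Flammia et al. [7] classify what unknown SPAM errors make unidentifiable when single-qubit gates are ideal. O'Donnell and Sharma [8] estimate Pauli error rates at constant SPAM noise per qubit, which corresponds to the first stage alone. Cotler et al. [9] show that constant noise around each query removes several quantum advantages in learning. Long evolutions have also been studied, as a restriction to be overcome [10, 11].

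In this work, we show that at constant noise per qubit no short-time protocol can learn the Hamiltonians of [1] efficiently. We also show that long evolutions restore polynomial query complexity when the noise is below the hashing bound and $s\ge n^3$, and we find how long they must be.

**Contributions.** Theorem 1 locates the transition at $t_*$, including the leading constant. Its lower bound holds even if the learner is told the support and the magnitudes. Theorem 2 gives exponential lower bounds for short times, for few terms, and for noise above the hashing bound. Below the hashing bound the first stage of [1] remains easy (Proposition 1), so the signs are the only obstruction. The noise is known and invertible in this regime, so the obstruction is not a gauge freedom. We know of no earlier Hamiltonian learning problem with such a critical time.

Two principles behind the result are known. Coherence between distant strings is fragile, as for GHZ states [12], and scrambling can protect information from noise [13, 14]. Our task is to find when a given Hamiltonian evolution passes from the first behavior to the second, and to show that every coefficient is learnable from that moment. The main new tools are a certification inequality for noisy states (Proposition 3) and a bound on the Pauli spectrum of $e^{-iHt}$ at times of order $n/\log n$ (Lemmas 5 and 6). We also use the comparison with Gaussian matrices of Chen et al. [15] and a quantitative form of Speicher's central limit theorem [16]. Expansions of functions of $H$ in products of its terms appear in [17].

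**Organization.** Section 2 gives the setting. Section 3 describes the protocol and the obstruction. Section 4 states the main theorems, and Section 5 concludes. The appendices contain the proofs.

## 2 Background

### 2.1 Problem Setting

We label the $n$-qubit Pauli operators $P_\alpha$ by $\alpha\in\mathbb F_2^{2n}$. The form $\langle\alpha,\beta\rangle_p$ is $0$ if $P_\alpha$ and $P_\beta$ commute, and $1$ otherwise. The unknown Hamiltonian is
$$H=\sum_{j=1}^s h_jQ_j,\qquad Q_j=\sigma_jP_{\alpha_j},\qquad U_t=e^{-iHt}.$$

**Assumption.** There are constants $a,b\ge1$ such that the following hold.

- **A1** (Random sparse support). We have $s\le n^a$. The labels $\alpha_j$ and the signs $\sigma_j=\pm1$ are independent and uniform.
- **A2** (Comparable magnitudes). The $h_j>0$ are fixed, $\sum_jh_j^2=1$, and $1/(bs)\le h_j^2\le b/s$.

Outside an event of probability at most $s^24^{-n}$, A1 gives the support distribution of [1]. The normalization in A2 fixes the unit of time.

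### 2.2 Noise Models

Fix a distribution $q$ on $\{I,X,Y,Z\}$. Let $\Lambda$ apply an independent error drawn from $q$ to each qubit. A *query* of duration $t$ is the channel
$$\mathcal Q_t(\rho)=\Lambda\big(U_t\,\Lambda(\rho)\,U_t^\dagger\big).$$
As in [1], the evolution itself is ideal. The two noise layers represent the preparation, gates or readout next to it.

A protocol knows $n,s,b,q$. It may use noiseless ancillas, quantum memory and arbitrary noiseless operations between queries. It chooses each duration $t\in[0,T]$ classically, possibly depending on earlier outcomes. Success probabilities include the randomness of $H$.

Let $E,E'$ be the labels of the errors before and after the evolution, and put $F=E+E'$. With entropies in bits, define
$$\theta=\mathrm{Ent}(q),\qquad \kappa=\tfrac1n\mathrm{Ent}(E\mid F)=2\,\mathrm{Ent}(q)-\mathrm{Ent}(q*q).$$
We assume $\theta>0$, which gives $0<\kappa\le\theta$. The condition $\theta<1$ is the hashing bound. For depolarizing noise with error probability $p$ it means $p<0.189\ldots$, and $\kappa\sim2p$ as $p\to0$.

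Throughout, logarithms are binary, $\eta\in(0,1)$ is fixed, and $n$ is sufficiently large. Constants may depend on $q,a,b,\eta$.

## 3 Protocol Overview

Both stages apply one query to half of $n$ Bell pairs $|\Omega\rangle$. Write $\tau=2^{-n}\mathrm{Tr}$ and identify an operator $X$ with the vector $(X\otimes I)|\Omega\rangle$. Then
$$\langle X,Y\rangle=\tau(X^\dagger Y),\qquad \|X\|^2=\tau(X^\dagger X),$$
and the Pauli operators form the Bell basis. The query produces $\mathcal M(\rho_t)$, where
$$\rho_t=|U_t\rangle\langle U_t|,\qquad \mathcal M(\rho)=\mathbb E_e\,D_e\rho D_e^\dagger,\qquad D_eX=P_{E'}XP_E,\quad e=(E,E').$$

### 3.1 Stage 1. Absolute value estimation

Random labels are far apart in Hamming distance, so noisy Bell samples can be clustered and corrected.

**Proposition 1.** *Assume A1, A2 and $\theta<1$, and let $1/\mathrm{poly}(n)\le\epsilon<1$. Polynomially many queries of duration at most $1$, with Bell measurements and polynomial-time processing, find the support exactly and every $h_j$ within $\epsilon$, with probability $1-o(1)$.*

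The proof is in Appendix B.

### 3.2 Stage 2. Sign estimation

Up to a phase,
$$P_{E'}U_tP_E=P_F\,(P_EU_tP_E).\tag{1}$$
Conjugation by $P_E$ flips some of the signs in $H$. Even a learner who is told $F$ therefore sees signs masked by $\kappa n$ random bits.

For $S\subseteq[s]$, let $Q^S$ be the product of the $Q_j$, $j\in S$, in increasing order. Expanding the exponential and reordering gives
$$U_t=\sum_Sc_S(t)Q^S,\qquad \mathrm{tail}_K(t):=\sum_{|S|>K}|c_S(t)|^2.$$
The mask hides the signs as long as this expansion is concentrated on fewer than $2^{\kappa n}$ sets. The degree $|S|$ grows at speed at most $2$, and each degree contributes about $\log(s/n)$ bits. This explains the value of $t_*$. The speed limit is the following statement.

**Proposition 2.** *Assume A1, A2 and $s\ge n^3$. For $0\le t\le(1-\eta)t_*$ and $K=\lfloor(2-\eta)t_*\rfloor$, we have $\mathbb E\,\mathrm{tail}_K(t)\le2^{-\Omega(n/\log n)}$.*

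After $t_*$, part of $U_t$ is spread too widely to be masked. Call an operator $v$ *$\xi$-flat* if $|\tau(P_\alpha v)|^2\le2^{-(\kappa+\xi)n}$ for every $\alpha$. The noise costs only a factor $O(n)$ in determining overlaps with flat operators.

**Proposition 3.** *Assume $\theta<1$ and fix $\xi>0$. Let $(U,v)$ be a random pair of operators whose law is invariant under simultaneous Clifford conjugation. Suppose that $\|U\|=1$, $\|v\|\le1$ and $v$ is $\xi$-flat, and put $\rho=|U\rangle\langle U|$. With probability $1-2^{-cn}$, every state $\rho'$ satisfies*
$$|\langle v|\rho'-\rho|v\rangle|\le Cn\,\|\mathcal M(\rho'-\rho)\|_1+2^{-cn}.$$
*Here $c,C>0$ depend only on $q$ and $\xi$.*

We then need flat operators that detect every coefficient of $H$. Put $Q_0=I$.

**Proposition 4.** *Assume A1, A2, $s\ge n^3$ and $(1+\eta)\kappa<1$. Let $t=(1+\eta)t_*$. There is an $(\eta\kappa/4)$-flat operator $w=w(Q_1,\dots,Q_s)$, covariant under Clifford conjugation and with $\|w\|\le n$, such that the matrix*
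$$G_{jl}=\langle Q_jw,Q_lU_t\rangle,\qquad 0\le j,l\le s,$$
*satisfies $\|G-I\|_{\rm op}\le1/2$ with probability $1-o(1)$.*

Proposition 2 is proved in Appendix C, and Propositions 3 and 4 in Appendix D. The operator $w$ is used only in the analysis.

## 4 Main Theorem

**Algorithm 1.** The parameters are fixed in Appendix E.

1. Find the support by Proposition 1.
2. For a time $t$ slightly above $t_*$ and a small $\delta>0$, collect copies of $\mathcal M(\rho_t)\otimes\mathcal M(\rho_{t+\delta})$.
3. Run quantum hypothesis selection over a net of coefficient vectors on this support, and return the selected Hamiltonian.

**Theorem 1.** *Assume A1, A2, $0<\theta<1$ and $s\ge n^3$. Let $t_*=\kappa n/(2\log(s/n))$.*

1. *If $T\le(1-\eta)t_*$, then every protocol with $N$ queries guesses any given sign $\sigma_j$ with probability at most $\frac12+N2^{-\Omega(n/\log n)}$. This holds even if it is told all labels and magnitudes.*
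2. *If $T\ge(1+\eta)t_*$ and $\epsilon\ge1/\mathrm{poly}(n)$, then Algorithm 1 makes $\mathrm{poly}(n)$ nonadaptive queries. With probability $1-o(1)$ it returns the support, all signs, and every magnitude within $\epsilon$.*

**Theorem 2.** *Assume A1, A2 and $\theta>0$. There is $c>0$ such that, in each case below, every protocol with $N$ queries guesses any given sign with probability at most $\frac12+N2^{-cn}$, even if it is told all labels and magnitudes:*

1. *$T\le n^{1/3}$;*
2. *$s\le(1-\eta)\kappa n$ and $T\le2^{cn}$;*
3. *$\theta>1$ and $T\le2^{cn}$.*

Both theorems are proved in Appendix E.

**Remark.** The threshold concerns the length of one uninterrupted evolution. A long total time made of short pieces does not help. The theorems also show that adding terms can make learning easier: for $\theta<1$ and $T=n$, a Hamiltonian with $\lfloor\kappa n/2\rfloor$ terms needs exponentially many queries, whereas one with $n^3$ terms needs polynomially many.

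## 5 Conclusion

The two stages of [1] behave differently at constant noise per qubit. Below the hashing bound, the support and magnitudes remain accessible at short times. The signs are hidden at short times, and for $s\ge n^3$ they become learnable at $(1+o(1))t_*$.

Several questions remain open. We do not know whether the signs can be found in polynomial computation time above $t_*$, or without ancillas. We have not located the transition for $\kappa n\lesssim s<n^3$. Our upper bound also does not cover unknown noise, or noise that acts during the evolution.

## References

[1] W. Yu, J. Sun, Z. Han, X. Yuan. Robust and efficient Hamiltonian learning. *Quantum* (2023); arXiv:2201.00190.

[2] A. Zhao. Learning the structure of any Hamiltonian from minimal assumptions. STOC 2025.

[3] H.-Y. Hu et al. Ansatz-free Hamiltonian learning with Heisenberg-limited scaling. arXiv:2502.11900.

[4] T. Zhou, W. Gong. Optimal ansatz-free Hamiltonian learning in situ. arXiv:2606.19486.

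[5] N. Romanov et al. Learning arbitrary Lindbladians with quantum error correction. arXiv:2606.18188.

[6] Z. Xu, G. Liu, S. Chen. SPAM-robust learnability of quantum dynamics. arXiv:2611.05561.

[7] S. Flammia, S. Sinha, Y. Tong. Gauge freedom and efficient algorithms for Lindbladian learning. arXiv:2609.35265.

[8] R. O'Donnell, S. Sharma. SPAM tolerance for Pauli error estimation. arXiv:2510.00230.

[9] J. Cotler, W. Gong, I. Kannan. Noisy quantum learning theory. arXiv:2512.10929.

[10] M. Shin, J. Lee, C. Oh. Heisenberg-limited Hamiltonian learning without short-time control. arXiv:2604.27838.

[11] C. Cedillo Vayson de Pradenne, J. Cotler, H.-Y. Huang. Learning Hamiltonians at long times. arXiv:2606.05690.

[12] F. Fröwis, M. van den Nest, W. Dür. Certifiability criterion for large-scale quantum systems. arXiv:1306.0370.

[13] P. Hayden, J. Preskill. Black holes as mirrors. *JHEP* (2007).

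[14] G. Liu, C. Qin, Z. Xu, X. Ma, Z.-W. Liu. Can scrambling protect quantum state distinguishability under noise? arXiv:2606.02122.

[15] C.-F. Chen, A. Dalzell, M. Berta, F. Brandão, J. Tropp. Sparse random Hamiltonians are quantumly easy. *Phys. Rev. X* 14 (2024).

[16] R. Speicher. A non-commutative central limit theorem. *Math. Z.* 209 (1992).

[17] A. Schmidhuber et al. Hamiltonian decoded quantum interferometry. arXiv:2510.07913.

[18] P. Hausladen, R. Jozsa, B. Schumacher, M. Westmoreland, W. Wootters. Classical information capacity of a quantum channel. *Phys. Rev. A* 54 (1996).

[19] J. Harer, D. Zagier. The Euler characteristic of the moduli space of curves. *Invent. Math.* 85 (1986).

[20] F. Dupuis, M. Berta, J. Wullschleger, R. Renner. One-shot decoupling. *Commun. Math. Phys.* 328 (2014).

[21] O. Goldreich, H. Karloff, L. Schulman, L. Trevisan. Lower bounds for linear locally decodable codes and private information retrieval. *Comput. Complexity* 15 (2006).

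[22] G. Grimmett, S. Janson, P. Scudo. Weak limits for quantum random walks. *Phys. Rev. E* 69 (2004).

[23] C. Bădescu, R. O'Donnell. Improved quantum data analysis. *TheoretiCS* 3 (2024).

## Appendix A. Preliminaries

Write $\alpha_S=\sum_{j\in S}\alpha_j$, $h^S=\prod_{j\in S}h_j$ and $\chi_{jl}=(-1)^{\langle\alpha_j,\alpha_l\rangle_p}$. Let $\mu_F$ be the law of $E$ given $F$. We use five elementary facts.

**(F1) Clifford invariance.** The law of $(Q_1,\dots,Q_s)$ is invariant under Clifford conjugation. A uniformly random Clifford maps a nonzero label to a uniform nonzero label. It maps a pair of distinct nonzero labels to a uniform such pair with the same symplectic product. There are at least $16^n/4$ pairs of each kind.

**(F2) Commutation signs.** A product of the $\chi_{jl}$ over a nonempty set of unordered pairs has expectation at most $4^{-n}$ in absolute value. To see this, choose $j$ with a nonempty set $B$ of partners. The average over $\alpha_j$ vanishes unless $\alpha_B=0$.

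**(F3) Averaging over signs.** If the numbers $x_S$ do not depend on $\sigma$, then $\mathbb E_\sigma\|\sum_Sx_SQ^S\|^2=\sum_S|x_S|^2$. The $c_S(t)$ depend only on $t$, $h$ and the $\chi_{jl}$. Hence $\sum_S|c_S|^2=1$, and every polynomial $g$ of degree at most $K$ satisfies
$$\mathrm{tail}_K(t)\le\mathbb E_\sigma\|U_t-g(H)\|^2.$$

**(F4) Typical errors.** Fix $\zeta>0$. By Hoeffding's inequality, the following holds with probability $1-2^{-\Omega(n)}$. Both $q^{\otimes n}(E)$ and $q^{\otimes n}(E')$ lie between $2^{-(\theta\pm\zeta)n}$, and $\mu_F(E)$ lies between $2^{-(\kappa\pm\zeta)n}$.

**(F5) Counting.** We have $\sum_{|S|=k}(h^S)^2\le1/k!$. If $n^3\le s\le n^a$, then $t_*=\Theta(n/\log n)$. In that case, for fixed $x>0$ and $K=\lfloor xt_*\rfloor$,
$$\#\{S:|S|\le K\}\le(es/K)^K=2^{(x\kappa/2+o(1))n}.$$

## Appendix B. Absolute Value Estimation

*Proof of Proposition 1.* We may assume that $0,\alpha_1,\dots,\alpha_s$ are distinct. Put $M=\lceil ns/\epsilon\rceil$. Make $M^8$ queries of duration $t_0=M^{-3}$ and measure in the Bell basis. Each outcome is $\alpha+F$, where $\alpha$ has probability $|\tau(P_\alpha U_{t_0})|^2$ and $F\sim r^{\otimes n}$ is independent of it, with $r=q*q$.

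We have $\|U_{t_0}-I+it_0H\|\le st_0^2/2$. Thus, with probability $1-O(s^2M^{-4})$, every sampled $\alpha$ is $0$ or some $\alpha_j$. By the Chernoff bound, with probability $1-o(1)$ the number $N_j$ of samples of each $\alpha_j$ satisfies $\sqrt{N_j}=Mh_j+O(\log n)$. In particular, $N_j=\Omega(n^2)$.

Since $\theta<1$, we have $\max q>1/2$. For $f\ne0$ it follows that
$$r(0)-r(f)=\tfrac12\sum_x\big(q(x)-q(x+f)\big)^2>0.$$
Two outcomes with the same label agree at each site with probability $\sum_fr(f)^2>1/4$. For two different labels the probability is $1/4$, because their difference is uniform. Apply Hoeffding's inequality with a union bound over pairs of shots and pairs of labels. A threshold on the number of agreements then groups all outcomes correctly. A plurality vote at each site recovers the label of each group. Finally, $\sqrt{N_j}/M$ is within $\epsilon$ of $h_j$. ∎

## Appendix C. Hiding the Signs

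### C.1 From one query to many

Suppose $H$ is a function of independent variables $V$ (visible) and $Z$ (hidden). Define
$$\bar{\mathcal Q}_t=\mathbb E_Z\mathcal Q_t,\qquad \ell_V(t)=\sup_\psi\mathbb E_Z\big\|\big((\mathcal Q_t-\bar{\mathcal Q}_t)\otimes\mathrm{id}\big)(\psi)\big\|_1.$$
The supremum is over pure states of the system and any ancilla.

**Lemma 1.** *Suppose $T\ge1$ and $\mathbb E_V\ell_V(t)\le\delta$ for each $t\in[0,T]$. A protocol that knows $V$ and makes $N$ queries guesses a bit $B(V,Z)$, unbiased given $V$, with probability at most $\frac12+2N(\sqrt s\,T\delta)^{1/2}$.*

*Proof.* Since $\|H\|_{\rm op}\le\sqrt s$, the function $\ell_V$ is $4\sqrt s$-Lipschitz. Let $m\le2$ be its maximum on $[0,T]$. Then $\ell_V\ge m/2$ on a subinterval of length $m/(8\sqrt s)$. Therefore $m^2\le16\sqrt s\int_0^T\ell_V$, and $\mathbb Em\le4(\sqrt s\,T\delta)^{1/2}$.

Replace the queries by $\bar{\mathcal Q}$ one at a time, starting with the first. At each step, the input state and the chosen duration are independent of $Z$ given $V$. Each replacement thus changes the success probability by at most $m/2$. After all replacements, that probability is $1/2$. ∎

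### C.2 Low degree is hidden

**Lemma 2.** *Let $\theta\le1$, $V=(\alpha_j)_j$ and $Z=\sigma$. Suppose $\mathcal S=\{S:|S|\le K\}$ has at most $2^{(\kappa-\xi)n}$ elements, for a fixed $\xi>0$. Then for every $t$,*
$$\mathbb E\,\ell_V(t)\le8\sqrt{\mathbb E\,\mathrm{tail}_K(t)}+2^{-\Omega(n)}.$$

*Proof.* Remove from $\mu_F$ the points of mass above $2^{-(\kappa-\xi/2)n}$ and renormalize. If this removes more than half the mass, use the uniform law instead. The result $\tilde\mu_F$ has maximum at most $2\cdot2^{-(\kappa-\xi/2)n}$. By (F4), using it in place of $\mu_F$ changes the query by $2^{-\Omega(n)}$ in diamond norm.

Fix $F$ and an input $\psi$. By (1), the output before the final $P_F$ has the purification
$$\Psi=\sum_Sc_S\,Q^S\psi\otimes u_S,\qquad u_S=\sum_E\sqrt{\tilde\mu_F(E)}\,(-1)^{\langle E,\alpha_S\rangle_p}|E\rangle.$$

We orthogonalize the $u_S$ as in [18]. Let $\Gamma$ be the Gram matrix of $(u_S)_{S\in\mathcal S}$. After enlarging the space, polar decomposition gives $u_S=Y\sqrt\Gamma|S\rangle$ for an isometry $Y$. Put $f_S=Y|S\rangle$. Since $|\sqrt x-1|\le|x-1|$,
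$$\|u_S-f_S\|^2\le\sum_{S'\in\mathcal S\setminus\{S\}}|\langle u_S,u_{S'}\rangle|^2.\tag{2}$$
Extend $(f_S)$ to an orthonormal family indexed by all $S\subseteq[s]$, and let $\Psi'=\sum_Sc_SQ^S\psi\otimes f_S$. This is a unit vector, and its reduced state does not depend on $\sigma$. Averaging over $\sigma$ cancels the cross terms, so
$$\mathbb E_\sigma\|\Psi-\Psi'\|^2=\sum_S|c_S|^2\|u_S-f_S\|^2=:D.$$
The number $D$ does not depend on $\psi$. The mean distance of a random state from its average is at most twice its mean distance from any fixed state. Hence
$$\ell_V(t)\le4\,\mathbb E_F\sqrt D+2^{-\Omega(n)}.$$

It remains to bound $\mathbb ED$. Sets outside $\mathcal S$ contribute at most $4\,\mathrm{tail}_K$. The labels $\alpha_S$, $S\in\mathcal S$, are distinct except with probability $|\mathcal S|^24^{-n}\le2^{-2\xi n}$, because $\kappa\le1$. A random Clifford preserves this event and every $c_S$. On the event, it makes $\alpha_S+\alpha_{S'}$ a uniform nonzero label.

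The inner product in (2) is the Fourier coefficient of $\tilde\mu_F$ at this label. By Parseval's identity its mean square is at most $2\max\tilde\mu_F$. So the right side of (2) has Clifford average at most $4\cdot2^{-\xi n/2}$. This gives $\mathbb ED\le4\,\mathbb E\,\mathrm{tail}_K+2^{-\Omega(n)}$. ∎

### C.3 The speed limit

The next lemma adapts the replacement argument of [15] to unequal magnitudes. For even $p$ and a random Hermitian matrix $Y$, let $|Y|_p=(\mathbb E\tau Y^p)^{1/p}$.

**Lemma 3.** *If $s\ge n^3$ and $p=O(n/\log n)$ is even, then $|H|_p\le2+o(1)$.*

*Proof.* Let $A,A_1,\dots,A_s$ be independent GUE matrices of dimension $2^n$ with $\mathbb E\tau A^2=1$. The Harer–Zagier recursion [19] states that $\mathbb E\tau A^{2m}=\frac1{m+1}\binom{2m}m\beta_m$, where
$$\beta_0=\beta_1=1,\qquad\beta_{m+1}=\beta_m+\frac{m(m+1)}{4\cdot4^n}\beta_{m-1}.$$
Hence $|A|_p\le2+o(1)\le3$.

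Put $H_j=\sum_{l\le j}h_lQ_l+\sum_{l>j}h_lA_l$ and $m_j=\max(2,|H_j|_p)$. Then $H_0$ is distributed as $A$, and $H_s=H$. Write $H_j=Y+h_jQ_j$ and $H_{j-1}=Y+h_jA_j$. Jensen's inequality gives $|Y|_p\le m_{j-1}$.

Both $Q_j$ and $A_j$ are symmetrically distributed, and
$$\mathbb E\,Q_j\otimes Q_j=\mathbb E\,A_j\otimes A_j=2^{-n}\,\mathrm{SWAP}.$$
The expansions of $\mathbb E\tau H_j^p$ and $\mathbb E\tau H_{j-1}^p$ therefore agree through order three in $h_j$. Hölder's inequality and $ph_j\le1$ give
$$m_j^p\le m_{j-1}^p+\sum_{r\ge4}\binom pr h_j^r(1+3^r)m_{j-1}^{p-r}\le m_{j-1}^p\big(1+O(p^4h_j^4)\big).$$
Since $\sum_jh_j^4\le b/s$, we obtain $m_s\le m_0e^{O(p^3/s)}=2+o(1)$. ∎

*Proof of Proposition 2.* Put $R=2+\eta/2$, so that $Rt\le(2-3\eta/2)t_*$. Fix $u>0$ with $(2-3\eta/2)\sinh u<(2-\eta)u$. Shifting the contour shows that the $k$th Fourier coefficient of $\omega\mapsto e^{-iRt\cos\omega}$ has modulus at most $e^{Rt\sinh u-|k|u}$. Truncation to $|k|\le K$ gives a polynomial $g$ of degree at most $K$ with
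$$|g(x)-e^{-ixt}|\le e^{-\Omega(t_*)}\quad\text{on }[-R,R].$$

For $|x|>R$, the extremal growth of Chebyshev polynomials gives $|g(x)|\le2(2|x|/R)^K$. Thus for every even $p\ge2K$,
$$\mathbb E\|U_t-g(H)\|^2\le e^{-\Omega(t_*)}+9\cdot4^K\,(|H|_p/R)^p.$$
Take $p$ to be a sufficiently large constant multiple of $K$. Lemma 3 and (F3) finish the proof. ∎

### C.4 Noise above the hashing bound

**Lemma 4.** *Let $\theta>1$. Write $H=P_ZH^0P_Z$, where $H^0$ follows A1 and $Z$ is an independent uniform label. Let $V$ be the list of terms of $H^0$. Then $\mathbb E\,\ell_V(t)\le2^{-\Omega(n)}$, uniformly in $t$.*

*Proof.* By (F4), at a cost $2^{-\Omega(n)}$ we may replace $q^{\otimes n}$ by a law $\tilde q$ with $\max\tilde q\le2\cdot2^{-(\theta+1)n/2}$. Let $\lambda_\beta$ be the eigenvalues of its Pauli channel. Let $O_{\gamma\beta}$ be the Pauli transfer matrix of $e^{-iH^0t}$. Averaging over $Z$ removes exactly the off-diagonal entries.

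Up to an isometry on the ancilla, a pure input is $2^{n/2}(I\otimes\sqrt\varrho)|\Omega\rangle$ for some state $\varrho$. The output difference is then $X=(I\otimes\varrho^{1/4})Y(I\otimes\varrho^{1/4})$, where
$$Y=2^{-n}\sum_{\beta\ne\gamma}(-1)^{\langle Z,\beta+\gamma\rangle_p}\lambda_\beta\lambda_\gamma O_{\gamma\beta}\;P_\gamma\otimes\varrho^{1/4}P_\beta^{\mathsf T}\varrho^{1/4}.$$
As in decoupling arguments [20], Hölder's inequality gives $\|X\|_1^2\le2^n\mathrm{Tr}\,Y^2$ and $\mathrm{Tr}(\varrho^{1/4}P_\beta^{\mathsf T}\varrho^{1/4})^2\le1$. The trace cancels cross terms with different $\gamma$, and the average over $Z$ then cancels those with different $\beta$. For every input,
$$\mathbb E_Z\|X\|_1^2\le\sum_{\beta\ne\gamma}\lambda_\beta^2\lambda_\gamma^2O_{\gamma\beta}^2.$$

Terms with $\beta=0$ or $\gamma=0$ vanish. The matrix $O$ is orthogonal, so (F1) gives $\mathbb EO_{\gamma\beta}^2\le4\cdot4^{-n}$ for the others. Finally, $\sum_\beta\lambda_\beta^2\le4^n\max\tilde q$. The expected sum is at most $16\cdot2^{-(\theta-1)n}$. ∎

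## Appendix D. Sign Estimation

### D.1 Certification through noise

*Proof of Proposition 3.* The claim is trivial when $\|v\|^2\le2^{-\xi n/2}$. We work on the complementary event, which is Clifford invariant, and normalize $v$. It is then a $(\xi/2)$-flat unit vector.

**Step 1: different errors give nearly orthogonal vectors.** Fix $0<\zeta<\min(\xi/2,1-\theta)$. Let $\mathcal E$ be the set of errors $e=(E,E')$ that are typical in the sense of (F4). For $e\in\mathcal E$, define
$$r_e=\sum_{Y\in\{v,U\}}\ \sum_{e'\in\mathcal E\setminus\{e\}}|\langle D_{e'}v,D_eY\rangle|^2.$$
Each summand equals $|\langle v,P_AYP_B\rangle|^2$, where $(B,A)=e+e'\neq0$. In taking its expectation we may average $(A,B)$ over its Clifford orbit. There are three cases.

- *$A=B$.* Then $e$ and $e'$ have the same $F$, so there are at most $2^{(\kappa+\zeta)n}$ such $e'$. In Pauli coefficients, the inner product is $\sum_\alpha\bar v_\alpha Y_\alpha(-1)^{\langle A,\alpha\rangle_p}$. Its mean square over $A\ne0$ is at most $2\sum_\alpha|v_\alpha Y_\alpha|^2\le2\cdot2^{-(\kappa+\xi/2)n}$.
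- *Exactly one of $A,B$ is zero.* There are at most $2\cdot2^{(\theta+\zeta)n}$ such $e'$. We have $\sum_A|\langle v,P_AY\rangle|^2=\|Yv^\dagger\|^2\le2^n$, and similarly for $B$. The mean square is at most $2\cdot2^{-n}$.
- *$A,B$ are distinct and nonzero.* There are at most $2^{2(\theta+\zeta)n}$ such $e'$. The $D_e$ are the Pauli operators on $2n$ qubits, up to phases, so $\sum_{A,B}|\langle v,P_AYP_B\rangle|^2=4^n$. By (F1), the mean square is at most $4\cdot4^{-n}$.

Thus $\mathbb Er_e\le2^{-\Omega(n)}$. By Markov's inequality, with probability $1-2^{-\Omega(n)}$,
$$\sum_{e\in\mathcal E}\Pr(e)\,r_e\le2^{-\Omega(n)}.\tag{3}$$
Fix $(U,v)$ satisfying (3).

**Step 2: a measurement that names the error.** Let $\Phi|e\rangle=D_ev$ for $e\in\mathcal E$. Put $\Gamma=\Phi^\dagger\Phi$, $g(x)=\min(1,x^{-1/2})$ and $m_e=\Phi g(\Gamma)|e\rangle$. Since $xg(x)^2\le1$, we have $\sum_e|m_e\rangle\langle m_e|\le I$. Complete these operators to a measurement by adding an outcome $\bot$.

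Both $|g(x)-1|$ and $\sqrt x\,|g(x)-1|$ are at most $|x-1|$. It follows that
$$\|m_e-D_ev\|^2\le r_e,\qquad\sum_{e'\ne e}|\langle m_{e'},D_eU\rangle|^2\le2r_e.\tag{4}$$
For the second bound, write $\Phi^\dagger D_eU=\langle v,U\rangle|e\rangle+z$. Applying $g(\Gamma)$ gives a vector within $\|(\Gamma-1)|e\rangle\|+\|z\|\le\sqrt{2r_e}$ of $\langle v,U\rangle|e\rangle$.

**Step 3: comparison with an arbitrary state.** Given $\rho'$, draw an error $e$, apply $D_e$, and measure to obtain $\hat e$. Let $e_i$ be the pair of errors at site $i$. Define
$$\mathsf a(\rho')=\Pr[\hat e\ne\bot],\quad \mathsf b_i(\rho')=\Pr[\hat e\ne\bot,\ \hat e_i\ne e_i],\quad \mathsf f(\rho')=\Pr[\hat e=e].$$
A union bound gives $\mathsf a-\sum_i\mathsf b_i\le\mathsf f\le\mathsf a$. By (3), (4) and (F4),
$$|\mathsf f(\rho')-\langle v|\rho'|v\rangle|\le2^{-\Omega(n)}\ \text{ for all }\rho',\qquad \mathsf b_i(\rho)\le2^{-\Omega(n)}.$$

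Put $\Delta=\|\mathcal M(\rho'-\rho)\|_1$. The number $\mathsf a(\rho')$ is an outcome probability for $\mathcal M(\rho')$, so $|\mathsf a(\rho')-\mathsf a(\rho)|\le\Delta$.

Write $\mathcal M=\bigotimes_i\mathcal M_i$. The number $\mathsf b_i(\rho')$ is an outcome probability for the state $\mathcal M_i^{-1}\mathcal M(\rho')$, which has no noise at site $i$: one draws $e_i$, applies it, measures and compares. Since $\max q>1/2$, a Neumann series gives
$$\|\mathcal M_i^{-1}\|_\diamond\le C_0:=(2\max q-1)^{-2}.$$
Hence $\mathsf b_i(\rho')\le\mathsf b_i(\rho)+C_0\Delta$. Combining these bounds,
$$|\mathsf f(\rho')-\mathsf f(\rho)|\le(1+C_0n)\Delta+2^{-\Omega(n)}.\qquad∎$$

### D.2 Growth of the degree

We now work under the hypotheses of Proposition 4. They imply $t\le n/(4\log n)$. Put $L=\lceil5t\rceil$. Then
$$k!\le2^{n/2}\ \ (k\le2t),\qquad k!\le n^22^{5n/4}\ \ (k\le L+1).\tag{5}$$
Define $W_{-1}=0$, $W_0=I$ and
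$$W_k=\sum_{j_1,\dots,j_k\ \rm distinct}h_{j_1}Q_{j_1}\cdots h_{j_k}Q_{j_k}=\sum_{|S|=k}z_Sh^SQ^S.$$
Here $z_S=\sum_\pi\chi(\pi)$, where $\pi$ runs over the orderings of $S$ and $\chi(\pi)$ is the product of $\chi_{jl}$ over the pairs that $\pi$ inverts. Different orderings give different monomials. By (F2), (F3), (F5) and (5), $\mathbb E\|W_k\|^2\le1+k!\,4^{-n}\le2$ for $k\le L+1$.

Let $J$ be the adjacency operator of the half-line $\{0,1,2,\dots\}$. Multiplication by $H$ acts on the $W_k$ approximately as $J$ does.

**Lemma 5.** *Let $y$ be a deterministic vector supported on $[0,2t]$ with $\|y\|_2=O(1)$. Put $\varphi(u)=e^{-iJu}y$. Then*
$$\mathbb E\Big\|U_t\sum_ky_kW_k-\sum_{k\le L}\varphi_k(t)W_k\Big\|=o(1).$$

*Proof.* In $HW_k$, separate the words in which the new index $j$ already occurs. Move its two copies together and cancel them. This gives
$$HW_k=W_{k+1}+W_{k-1}+R_k,\qquad R_k=\sum_{|S|=k-1}h^SQ^S\sum_\pi\chi(\pi)d(\pi),$$
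where $R_0=0$ and, for an ordering $\pi=(l_1,\dots,l_{k-1})$ of $S$,
$$d(\pi)=-\sum_{j\in S}h_j^2+\sum_{j\notin S}h_j^2\sum_{m=1}^{k-1}\chi_{jl_1}\cdots\chi_{jl_m}.$$

The monomials in $\sum_\pi\chi(\pi)d(\pi)$ are all distinct. Indeed, the pairs inside $S$ determine $\pi$, and the remaining pairs determine $j$ and $m$. The squares of their coefficients sum to at most $(k-1)!\,[(kb/s)^2+kb/s]$. The absolute values sum to at most $k!$. By (F2), (F3), (F5) and (5), for $k\le L$,
$$\mathbb E\|R_k\|^2\le2kb/s+k\cdot k!\,4^{-n}=O(L/s).$$
The $R_k$ have different degrees, so (F3) gives $\mathbb E\|\sum_{k\le L}\varphi_k(u)R_k\|^2=O(L/s)$.

Put $X(u)=\sum_{k\le L}\varphi_k(u)W_k$. Then
$$HX-i\dot X=\sum_{k\le L}\varphi_kR_k+\varphi_LW_{L+1}-\varphi_{L+1}W_L.$$
Conjugating $J$ by $\mathrm{diag}(e^k)$ gives an operator whose anti-Hermitian part has norm at most $2\sinh1$. Hence $|\varphi_k(u)|\le e^{2u\sinh1+2t-k}\|y\|_2$. This is $e^{-\Omega(t)}$ for $k\ge L$ and $u\le t$, because $2\sinh1<3$.

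By Duhamel's formula,
$$\mathbb E\|U_tX(0)-X(t)\|\le\int_0^t\mathbb E\|HX-i\dot X\|\,du=O\big(t\sqrt{L/s}\big)+o(1).$$
This is $o(1)$, since $t,L=O(n/\log n)$ and $s\ge n^3$. ∎

### D.3 Flatness

The trivial bound $|z_S|\le k!$ would lose the constant in $t_*$. We need to show that $z_S^2$ is rarely much larger than $k!$.

**Lemma 6.** *For $|S|=k\ge1$, we have $\mathbb Ez_S^4\le(k!)^2(3\log2k)^k+(k!)^44^{-n}$.*

*Proof.* By (F2), it suffices to count the quadruples of orderings for which $\chi(\pi_1)\cdots\chi(\pi_4)$ is the constant monomial. This means that, for every pair $x,x'$, an even number of the four orderings place $x$ before $x'$.

Choose $\pi_1=(x_1,\dots,x_k)$ in $k!$ ways. Build the other three orderings by inserting $x_1,x_2,\dots$ in turn. The insertion of $x_{m+1}$ is specified by its sets of predecessors $B_2,B_3,B_4$. These are initial segments of the current orderings of $B_1=\{x_1,\dots,x_m\}$. As vectors in $\mathbb F_2^m$, they must satisfy
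$$B_2+(B_3+B_1)=B_4.$$

There are at most $m+1$ solutions with $B_4=\varnothing$. The nonempty initial segments of the fourth ordering form a basis of $\mathbb F_2^m$. In this basis, every other solution is an oriented hypercube edge from $B_2$ to $B_3+B_1$. Both ends lie in a fixed set of at most $2(m+1)$ points.

By the edge-isoperimetric inequality, $M$ points of a hypercube span at most $\frac12M\log M$ edges. (The inequality is used in this way for locally decodable codes in [21].) There are therefore at most $3(m+1)\log2k$ possible insertions. Multiplying over $m=0,\dots,k-1$ proves the bound. ∎

*Proof of Proposition 4.*

**Step 1: choice of $y$.** Let $\Pi$ project onto the indices $k\in[(2+\eta)t_*,2t]$. We claim that some $y$ in its range satisfies
$$\|y\|_2=O(1),\qquad\varphi_0(t)=1,\qquad\varphi_1(t)=\varphi_2(t)=0.\tag{6}$$

We use the usual velocity limit for quantum walks [22]. Identify the half-line with odd functions on $\mathbb Z$, sending $k$ to $\pm(k+1)$. After the Fourier transform, $J$ is multiplication by $2\cos\omega$. The position operator $\mathsf x=-i\partial_\omega$ satisfies
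$$e^{-iJt}\,\mathsf x\,e^{iJt}=\mathsf x-2t\sin\omega.$$
Fix a unit vector $f$ supported on $\{0,1,2\}$. As $t\to\infty$, every moment of $\mathsf x/t$ in the state $e^{iJt}f$ converges to the corresponding moment of $-2\sin\omega$ under $|\hat f(\omega)|^2d\omega/2\pi$. The limiting law is bounded and has no atoms. Hence
$$\|\Pi e^{iJt}f\|_2^2\longrightarrow\int_{|\sin\omega|\ge\frac{2+\eta}{2+2\eta}}|\hat f(\omega)|^2\frac{d\omega}{2\pi}>0.$$
So the Gram matrix of the three vectors $\Pi e^{iJt}|m\rangle$, $m=0,1,2$, has a positive definite limit. For $y$ in the range of $\Pi$, their inner products with $y$ are the $\varphi_m(t)$. A bounded linear combination of them therefore satisfies (6).

**Step 2: construction of $w$.** Let $w^\circ=(\sum_ky_kW_k)^\dagger$. Delete every Pauli coefficient whose squared modulus exceeds $2^{-(1+\eta/4)\kappa n}$. Call the result $w$, and replace it by $0$ if its norm exceeds $n$. This operator is flat and Clifford covariant. Since $\mathbb E\|w^\circ\|^2=O(1)$, the replacement has probability $o(1)$.

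By (F5) and $(1+\eta)\kappa<1$, the labels $\alpha_S$ with $|S|\le2t$ are distinct with probability $1-o(1)$. On this event, the Pauli coefficients of $w^\circ$ have moduli $|y_kz_S|h^S$, where $k=|S|$.

Put $\zeta=\eta\kappa/8$. Suppose $y_k\ne0$ and $z_S^2\le k!\,2^{\zeta n}$. Since $bk\le n$, the squared modulus is at most
$$O(1)\,(bk/s)^k2^{\zeta n}\le O(1)\,(n/s)^{(2+\eta)t_*}2^{\zeta n}=O\big(2^{-(1+3\eta/8)\kappa n}\big).$$
Such a coefficient is not deleted. By Lemma 6, (F5) and (5), the other coefficients have expected total squared modulus at most
$$\sum_k|y_k|^2\frac{\mathbb Ez_S^4}{(k!)^22^{\zeta n}}\le2^{-\zeta n+o(n)}.$$
Here we used $k\log\log n=o(n)$. Thus $\|w-w^\circ\|\to0$ in probability.

**Step 3: the matrix $G$.** We have $G_{jl}=\tau(Q_jQ_lU_tw^\dagger)$. By Lemma 5, (6) and Step 2,
$$U_tw^\dagger=I+\sum_{3\le k\le L}\varphi_k(t)W_k+Y,\qquad\|Y\|\to0\text{ in probability}.$$

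Put $\alpha_0=0$. With probability $1-o(1)$, the labels $\alpha_j+\alpha_l$, $0\le j<l\le s$, are distinct and nonzero. The term $I$ then contributes the identity matrix. The term $Y$ contributes $\tau(Y)$ on the diagonal and an off-diagonal matrix of Frobenius norm at most $\sqrt2\|Y\|$.

For $|S|\ge3$, the event $\alpha_S=\alpha_j+\alpha_l$ has probability $4^{-n}$. Averaging first over the signs and using $|z_S|\le k!$ gives
$$\mathbb E|\tau(Q_jQ_lW_k)|^2\le k!\,4^{-n}\qquad(3\le k\le L).$$
By (5) this is exponentially small, and there are only polynomially many entries. Hence $\|G-I\|_{\rm op}\to0$ in probability. ∎

## Appendix E. Main Theorem

*Proof of Theorem 1(1).* Take $K=\lfloor(2-\eta)t_*\rfloor$. By (F5), Lemma 2 applies with $\xi=\eta\kappa/4$. Proposition 2 then gives $\mathbb E\,\ell_V(t)\le2^{-\Omega(n/\log n)}$ for every $t\le(1-\eta)t_*$. Apply Lemma 1 to the bit $\sigma_j$. ∎

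*Proof of Theorem 1(2).* We may assume $\epsilon<1/(2\sqrt{bs})$, so that coefficient error $\epsilon$ determines every sign. Choose $0<\eta'\le\eta/2$ with $(1+\eta')\kappa<1$, and put $t=(1+\eta')t_*$. For any $\delta\in(0,1)$ we have $t+\delta\le T$. Let $w$ and $G$ come from Proposition 4 with parameter $\eta'$.

**Step 1: the noisy states determine the coefficients.** Consider any $H'=\sum_jh'_jQ_j$ with real coefficients and $\|h'\|_2\le2$. Let $\rho'_u$ be its noiseless state at time $u$, and put
$$\Delta=\max_{u\in\{t,t+\delta\}}\|\mathcal M(\rho'_u-\rho_u)\|_1.$$

Let $v,v'$ range over the flat operators $Q_lQ_jw$, $0\le j,l\le s$. Apply Proposition 3 to the pairs
$$\Big(U_u,\ \frac{v+i^rv'}{2n}\Big),\qquad u\in\{t,t+\delta\},\quad r=0,1,2,3.$$
Their laws are Clifford invariant, and there are polynomially many of them. By a union bound and polarization, with probability $1-o(1)$ the following holds for all $H'$ at once:
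$$|\langle v|\rho'_u-\rho_u|v'\rangle|\le\nu:=O(n^3)(\Delta+2^{-cn}).\tag{7}$$

Let Hamiltonians act on operators by left multiplication. Then $\rho_{t+\delta}=\rho_t-i\delta[H,\rho_t]+O(s\delta^2)$ in trace norm, and likewise for $H'$. By (7),
$$|\langle Q_jw|\,[H,\rho_t]-[H',\rho'_t]\,|w\rangle|\le2\nu/\delta+O(n^2s\delta).$$
Expanding $H'$ and using (7) again gives $|\langle Q_jw|[H',\rho'_t-\rho_t]|w\rangle|\le4\sqrt s\,\nu$. Therefore
$$|\langle Q_jw|[H-H',\rho_t]|w\rangle|\le2\nu/\delta+4\sqrt s\,\nu+O(n^2s\delta).\tag{8}$$

Put $x=(0,h-h')\in\mathbb R^{s+1}$. The matrix elements on the left of (8) are the entries of the vector
$$G\big(\overline{G_{00}}\,x-\overline{(Gx)_0}\,|0\rangle\big).$$
Since $x$ is orthogonal to $|0\rangle$ and $\|G-I\|_{\rm op}\le1/2$, this vector has norm at least $\|x\|_2/4$. Hence, for a constant $C_1$,
$$\|h-h'\|_2\le n^{C_1}\Big(\delta+\frac{\Delta+2^{-cn}}\delta\Big).$$
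Choose $\delta=\epsilon/(4n^{C_1})$. Then $\Delta\le\delta^2$ implies $\|h-h'\|_2\le\epsilon$.

**Step 2: selection.** We use quantum hypothesis selection [23]. Given $m$ known states of dimension $D$, it takes $\mathrm{poly}(\log m,\log D,1/\gamma,\log n)$ copies of an unknown state. With probability at least $1-1/n$, it returns a listed state whose distance from the unknown state, in trace norm, is at most $3.01$ times the smallest such distance plus $\gamma$.

Proposition 1 supplies the support. On this support, $\|e^{-iHu}-e^{-iH'u}\|\le u\|h-h'\|_2$. Take a net of mesh $\delta^2/(40(t+1))$ in the coefficient ball of radius $2$. It can be chosen with $2^{O(s\log n)}$ points. For one of them, $\mathcal M(\rho'_t)\otimes\mathcal M(\rho'_{t+\delta})$ is within $\delta^2/10$ of the true state in trace norm.

With $\gamma=\delta^2/2$ and $D=16^n$, selection uses $\mathrm{poly}(n)$ copies and returns a point with $\Delta\le\delta^2$. Step 1 completes the proof. ∎

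*Proof of Theorem 2.* For case 3, use Lemmas 4 and 1 with a sufficiently small $c$. The sign $\sigma_j=\sigma_j^0(-1)^{\langle Z,\alpha_j\rangle_p}$ is unbiased given $V$ unless $\alpha_j=0$, which has probability $4^{-n}$. For the other two cases we may now assume $\theta\le1$.

For case 2, take $K=s$ and $\xi=\eta\kappa$ in Lemma 2. The tail vanishes for every $t$, and Lemma 1 gives the claim.

For case 1, take $K=\lfloor\kappa n/(2\log(s+1))\rfloor$. Then $|\mathcal S|\le(s+1)^K\le2^{\kappa n/2}$. Put $m=K+1=\Omega(n/\log n)$. Only words in which each index occurs an even number of times contribute to $\mathbb E\tau H^{2m}$, so this moment is at most $(2m-1)!!\le(2m)^m$. Using the Taylor polynomial of degree $K$ in (F3), we find for $t\le n^{1/3}$ that
$$\mathbb E\,\mathrm{tail}_K(t)\le\frac{t^{2m}(2m)^m}{(m!)^2}\le\Big(\frac{2e^2t^2}m\Big)^m=2^{-\Omega(n)}.$$
Lemmas 2 and 1 finish the proof. ∎
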